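# Frame approximation without regularization in a Gaussian model of rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best approximation from $N$ elements of a redundant frame typically leads to a numerically singular Gram system. A black-box solver applied to this system tends to return a useful approximation even without regularization, although with larger coefficients and errors than the truncated SVD. In this paper we determine what such a solver returns when its backward error is modelled by independent, identically distributed real Gaussian entries. If many singular values lie below the noise level, then with high probability the solution is, up to a small relative error, a Tikhonov solution plus a multivariate Cauchy vector. The parameters are explicit, the estimate is nonasymptotic, and the matrix is otherwise arbitrary. This yields the asymptotic law of the coefficient norm, and matching upper and lower bounds in probability for the error. For the Legendre polynomial frame, a smooth $f\ne0$ and a noise level that tends to zero at most algebraically fast, the coefficient norm is asymptotically distributed as $\sqrt{2N/3}\,\|f\|/|\gamma|$ with $\gamma$ standard normal. For complex Gaussian noise we obtain an exact representation of the solution for every matrix.

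**Keywords:** frames, ill-conditioning, Tikhonov regularization, smoothed analysis, Cauchy distribution

**AMS subject classifications:** 42C15, 65F22, 65G50, 60B20

## 1 Introduction

Frames are often easier to construct than bases, but the linear systems they produce are severely ill-conditioned. The theory of numerical frame approximation therefore assumes that these systems are regularized, usually by a truncated singular value decomposition (TSVD) [1, 2].

In practice one may simply pass the system to a standard solver. Adcock and Seifi tried this with QR factorization and with Matlab's `backslash` [2, Fig. 2]. Both gave good approximations. For large $N$, however, their errors and coefficients settled above those of TSVD and Tikhonov regularization. The observation is recorded in [2] without explanation.

In this paper we ask which of the many near-solutions an unregularized solver selects, and whether its coefficients stay bounded. We answer both questions in the Gaussian perturbation model of smoothed analysis, for systems with many singular values below the noise level.

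### 1.1 Background

Let $\Phi=\{\phi_n\}_{n\ge1}$ be a frame of a real Hilbert space $\mathrm H$, and write $\mathcal T_Nz=\sum_{n\le N}z_n\phi_n$. The coefficients of the best approximation to $f$ from the first $N$ elements solve
$$G_Nx=y,\qquad G_N=\mathcal T_N^*\mathcal T_N,\quad y=\mathcal T_N^*f. \tag{1.1}$$
The TSVD solution $x^\epsilon$ with threshold $\epsilon$ satisfies [1]
$$\|f-\mathcal T_Nx^\epsilon\|\le E_{N,\epsilon}(f),\qquad \|x^\epsilon\|\le E_{N,\epsilon}(f)/\sqrt\epsilon, \tag{1.2}$$
where
$$E_{N,\epsilon}(f)=\inf_z\big\{\|f-\mathcal T_Nz\|+\sqrt\epsilon\,\|z\|\big\}.$$
Its coefficients can be large for moderate $N$, but are $O(\|f\|)$ as $N\to\infty$. The adaptive methods of [2] remove the transient growth.

A backward stable solver instead returns the exact solution of $(G_N+\Delta)x=y$ for some small $\Delta$. No worst-case analogue of (1.2) is possible, since $G_N+\Delta$ may be arbitrarily close to singular.

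### 1.2 New contributions

We take $\Delta=\tau Z$, where $Z$ has independent standard normal entries and $\tau=\epsilon/\sqrt N$, so that $\|\Delta\|$ is of order $\epsilon$. Let $\hat x$ be the resulting solution and $\sigma_i$ the singular values of $G_N$. Define $\lambda>0$ by
$$\sum_{i=1}^N\frac{\tau^2}{\sigma_i^2+\lambda^2}=1. \tag{1.3}$$
Suppose that many $\sigma_i$ lie below $\lambda$. Our main result, Theorem 5.1, then states that
$$\hat x\;\approx\;x_\lambda+\frac{\kappa}{\gamma}\,\lambda\,(G_N^2+\lambda^2I)^{-1/2}g,\qquad \kappa=\|(G_N^2+\lambda^2I)^{-1/2}y\|. \tag{1.4}$$
Here $x_\lambda$ is the Tikhonov solution with parameter $\lambda$, and $\gamma\in\mathbb R$ and $g\in\mathbb R^N$ are independent and standard normal. Thus the noise regularizes the system at the level $\lambda$, and also adds a heavy-tailed vector, weighted towards the numerical null space.

Under the same hypothesis this has three consequences.

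* The coefficient norm is close to $\kappa\sqrt m/|\gamma|$, where $m$ is the effective dimension of the numerical null space. The Tikhonov coefficients have norm at most $\kappa$.
* The error bound in (1.2) survives in probability, with an extra factor of order $1+\sqrt p$. Here $p$ is a weighted count of the singular values near $\lambda$. For the Legendre polynomial frame, $p=O(\log N+\epsilon N)$. For other frames the loss can be of order $\sqrt N$.
* Let $N\to\infty$, with the numerical null space growing without bound. Under a mild approximation condition on $f$, the coefficients diverge in probability, and the regularized errors become negligible relative to the unregularized error (Theorem 5.4).

The model therefore reproduces both parts of the observation in [2].

### 1.3 Remarks

The idea that noise or rounding regularizes is well established. See [6] for its equivalence in expectation to a Tikhonov penalty, [16] for floating-point inversion, [11] for small singular values under stochastic rounding, and [20] for extended-domain collocation. Herremans and Huybrechs [10] bound the accuracy attainable with rounded basis functions and analyse regularized solvers. Our concern is the distribution of the unregularized solution.

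For an arbitrary matrix, Sankar, Spielman and Teng [17] prove that $\mathbb P(\|\hat x\|>t\|y\|/\tau)\le\sqrt{2/\pi}/t$. This bound does not use the position of $y$ relative to the singular vectors. In the setting of Corollary 5.5 it exceeds the true size of $\hat x$ by a factor of order $1/\epsilon$.

Cauchy laws are classical for centred random systems (see [8] and the work of Girko cited there), and they arise generally for resolvents [3]. In econometrics, Phillips derived exact series densities for ratios of noncentral Gaussian matrices [14], and mixed normal limits in unidentified directions when the dimension is fixed [15].

Closest in method is the work on deformed Ginibre matrices. Equation (1.3) and spherical integrals of the type used below appear in Maltsev and Osman [12]. Dubova, Yang, Yau and Yin [7] show that finite-rank projections of eigenvectors are asymptotically Gaussian with a resolvent covariance. Their result concerns complex noise of a prescribed size and assumes resolvent estimates for the deterministic matrix. Fyodorov [9] gives an exact Kac–Rice formula for eigenvectors under arbitrary deformations of the complex Ginibre ensemble.

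We also start from a Kac–Rice formula. The additional ingredient is a sampler based on a random secular equation, which is exact in the complex case and accurate in total variation in the real case. It allows arbitrary matrices and observables of any rank, with absolute constants. This generality is needed for frames, whose singular values range over many orders of magnitude.

Finally, our theorems concern the model. Actual rounding errors are neither independent nor Gaussian, and we prove nothing about a particular floating-point implementation. Symmetric perturbations and rectangular systems are not treated.

## 2 Preliminaries

We write $\|\cdot\|$ for Hilbert space and operator norms, and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. The letter $C$ denotes absolute constants.

### 2.1 Frames

The frame condition with bounds $0<A\le B$ reads
$$A\|f\|^2\le\sum_n|\langle f,\phi_n\rangle|^2\le B\|f\|^2,\qquad f\in\mathrm H.$$
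The frame operator $\mathcal Sf=\sum_n\langle f,\phi_n\rangle\phi_n$ has spectrum in $[A,B]$. The operators $\mathcal S_N=\mathcal T_N\mathcal T_N^*$ increase strongly to $\mathcal S$. The frame coefficients of $f$ are $a=\{\langle \mathcal S^{-1}f,\phi_n\rangle\}_{n\ge1}$. Their truncations $a_N=\mathcal T_N^*\mathcal S^{-1}f$ satisfy $\mathcal T_Na_N\to f$.

### 2.2 Tikhonov regularization

Let $G$ be any real $N\times N$ matrix, with singular values $\sigma_1\ge\dots\ge\sigma_N$. For $y\neq0$ and $\lambda>0$, set
$$x_\lambda=(G^\top G+\lambda^2I)^{-1}G^\top y,\qquad \Theta=\lambda^2(G^\top G+\lambda^2I)^{-1},\qquad \kappa^2=y^\top(GG^\top+\lambda^2I)^{-1}y.$$
The eigenvalues of $\Theta$ are $\theta_i=\theta(\sigma_i)$, where $\theta(\sigma)=\lambda^2/(\sigma^2+\lambda^2)$. The vector $x_\lambda$ minimizes $\|Gz-y\|^2+\lambda^2\|z\|^2$, and the minimum equals $\lambda^2\kappa^2$. In particular $\|x_\lambda\|\le\kappa$.

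For the system (1.1) we have $f-\mathcal T_Nx_\lambda=\theta(\mathcal S_N)f$ and $\theta(\mathcal S_N)\mathcal T_N=\mathcal T_N\Theta$. Hence the Tikhonov error $e_\lambda=\|f-\mathcal T_Nx_\lambda\|$ obeys
$$e_\lambda\le\|f-\mathcal T_Nz\|+\|\mathcal T_N\Theta z\|,\qquad z\in\mathbb R^N. \tag{2.1}$$
Splitting $f=(f-\mathcal T_Nz)+\mathcal T_Nz$ in the definition of $\kappa$ as well, and using $\sigma/(\sigma^2+\lambda^2)\le1/(2\lambda)$, gives
$$e_\lambda\le E_{N,\lambda}(f),\qquad \frac{\|y\|}{\sqrt{B^2+\lambda^2}}\le\kappa\le \frac{E_{N,\lambda}(f)}{\sqrt\lambda}. \tag{2.2}$$

## 3 Unregularized frame approximations

**Definition 3.1.** Let $\epsilon>0$ and $\tau=\epsilon/\sqrt N$. The *unregularized solution at noise level $\epsilon$* is $\hat x=(G+\tau Z)^{-1}y$, where $Z\in\mathbb R^{N\times N}$ has independent standard normal entries. For the system (1.1), the corresponding approximation to $f$ is $\mathcal T_N\hat x$.

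**Definition 3.2.** Suppose that $\sum_i\tau^2/\sigma_i^2>1$, the value $+\infty$ being allowed. The *effective parameter* $\lambda$ is the unique positive root of (1.3). With this $\lambda$, set
$$m=\sum_i\theta_i=\frac{\lambda^2}{\tau^2},\qquad D=\sum_i\theta_i^2,\qquad p=\sum_i\frac{\lambda\sigma_i}{\sigma_i^2+\lambda^2}.$$

Notice that $\lambda\le\epsilon$, $D\le m$ and $p\le N/2$. Both $m$ and $D$ measure the dimension of the numerical null space, and our estimates are informative when $D$ is large.

There is a simple sufficient condition for this. If $k$ singular values are at most $\tau\sqrt{k/2}$, then the left side of (1.3) is at least one at $\lambda=\tau\sqrt{k/2}$. The root therefore exists, is at least $\tau\sqrt{k/2}$, and gives $D\ge k/4$.

## 4 Examples

### 4.1 The Legendre polynomial frame

The main example of [2] consists of the orthonormal Legendre polynomials of $(-1,1)$, ordered by degree and restricted to $(-1/2,1/2)$. It is a frame of $L^2(-1/2,1/2)$ with $A=B=1$.

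**Proposition 4.1.** *For this frame, let $N\to\infty$ and $\epsilon=\epsilon_N\to0$, with $\epsilon\ge N^{-k}$ for some fixed $k$. Then $\lambda$ exists for all large $N$, and*
$$\lambda\sim\sqrt{2/3}\;\epsilon,\qquad m\sim D\sim 2N/3,\qquad p\le C\log N+2\epsilon N.$$

The proof is given in §6.

### 4.2 A frame with many singular values at the noise level

Let $\{e_j\}$ be an orthonormal basis and $0<\epsilon\le1$. Order the tight frame $\{e_j\}\cup\{\sqrt\epsilon\,e_j\}$ so that its first $N=3n$ elements are $e_1,\dots,e_n$ and $\sqrt\epsilon\,e_1,\dots,\sqrt\epsilon\,e_{2n}$. The singular values of $G_N$ are $1+\epsilon$, $\epsilon$ and $0$, each with multiplicity $n$. Thus
$$\epsilon^2/3\le\lambda^2\le\epsilon^2,\qquad D\ge N/3,\qquad p\ge N/8.$$
For $f=e_1$ we have $E_{N,\epsilon}(f)\le\sqrt\epsilon$ and $2/5\le\kappa^2\le1$. By Theorem 5.3 below, the unregularized error is of order $\sqrt{\epsilon N}$ in probability. Good frame bounds alone therefore do not prevent a loss of $\sqrt N$ relative to (1.2).

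## 5 Theoretical analysis

The results of this section are proved in §6.

### 5.1 Main results

**Theorem 5.1.** *Let $G\in\mathbb R^{N\times N}$, $y\ne0$ and $\tau>0$ be such that $\lambda$ exists. Then $\hat x$ can be realized on the same probability space as*
$$X=x_\lambda+\frac\kappa\gamma\,\Theta^{1/2}g,$$
*where $\gamma\in\mathbb R$ and $g\in\mathbb R^N$ are independent and standard normal, so that the following holds. For every linear map $Q$ from $\mathbb R^N$ to a Hilbert space and every $0<\eta\le1$,*
$$\mathbb P\Big(\|Q(\hat x-X)\|>\eta\,\kappa\,\|Q\Theta^{1/2}\|_F\Big)\le C\big(\eta\sqrt D\big)^{-1/4}. \tag{5.1}$$

The quantity $\kappa\|Q\Theta^{1/2}\|_F$ is the typical size of $Q(X-x_\lambda)$. Thus (1.4) holds with relative error $O(D^{-1/2})$ in probability, in any prescribed Hilbert seminorm.

For bounded $D$ the theorem gives no information. This excludes, for instance, an orthonormal basis augmented by a fixed number of functions when $\epsilon^4N$ is bounded. For complex noise there is an exact statement with no such restriction.

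**Theorem 5.2.** *Let $G\in\mathbb C^{N\times N}$, $y\neq0$ and $\tau>0$. Let $Z$, $\xi\in\mathbb C^N$ and $\xi_0\in\mathbb C$ have independent standard complex normal entries. Put*
$$\bar v=\tau\Big(G^*\big(I-yy^*/\|y\|^2\big)G+\bar tI\Big)^{-1/2}\xi,$$
*where $\bar t>0$ is the almost surely unique number for which $\|\bar v\|=1$. Then $(G+\tau Z)^{-1}y$ has the same law as*
$$\frac{\|y\|^2\,\bar v}{y^*G\bar v+\tau\|y\|\xi_0}.$$

### 5.2 Coefficient and error behaviour

We now return to real noise and the system (1.1).

**Theorem 5.3.** *Suppose that $y\ne0$ and that $\lambda$ exists. Let $0<\eta\le1$. Under the coupling of Theorem 5.1,*
$$\mathbb P\left(\left|\frac{\|\hat x\|}{\kappa\sqrt m}-\frac1{|\gamma|}\right|>\eta\right)\le C\big(\eta\sqrt D\big)^{-1/4}. \tag{5.2}$$
*Moreover, with $\rho=\max\{e_\lambda,\ \kappa\sqrt{\lambda p}\}$,*
$$\mathbb P\Big(\eta\rho\le\|f-\mathcal T_N\hat x\|\le\rho/\eta\Big)\ge1-C\eta-C\big(\eta\sqrt D\big)^{-1/4}, \tag{5.3}$$
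*and $\rho\le\max\{1,\sqrt p\}\,E_{N,\epsilon}(f)$.*

This shows how large coefficients and a small error can coexist. Every direction of the numerical null space contributes to $\|\hat x\|$. The contribution of a direction to the squared error, however, is weighted by its singular value.

### 5.3 Limiting behaviour

**Theorem 5.4.** *Let $\Phi$ be a frame of an infinite-dimensional real Hilbert space, and let $f\ne0$. Let $N\to\infty$, with noise levels such that $\lambda$ exists and is bounded, and $D\to\infty$. Suppose that there are $z_N\in\mathbb R^N$, extended by zero, with*
$$z_N\to a\ \text{ in }\ell^2,\qquad \|f-\mathcal T_Nz_N\|=O(\lambda). \tag{5.4}$$
*Let $x^{\rm reg}$ be either $x_\lambda$ or a TSVD solution whose threshold is within constant factors of $\lambda$. Then*

1. *$\|x^{\rm reg}\|$ is bounded, whereas $\kappa\sqrt m\to\infty$ and $\|\hat x\|/(\kappa\sqrt m)\to1/|\gamma|$ in distribution;*
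2. *$\|f-\mathcal T_N\hat x\|/\sqrt{\lambda p}$ and its reciprocal are bounded in probability;*
3. *$\|f-\mathcal T_Nx^{\rm reg}\|/\|f-\mathcal T_N\hat x\|\to0$ in probability.*

If $\lambda$ is bounded away from zero, then (5.4) holds for every $f$, with $z_N=a_N$.

**Corollary 5.5.** *In the setting of Proposition 4.1, let $f\in C^\infty[-1/2,1/2]$ be real and nonzero. Then Theorem 5.4 applies, and*
$$\frac{\|\hat x\|}{\sqrt N}\to\sqrt{\frac23}\,\frac{\|f\|}{|\gamma|}\quad\text{in distribution}.$$
*The error $\|f-\mathcal T_N\hat x\|$ is $O\big(\sqrt{\epsilon\log N}+\epsilon\sqrt N\big)$ in probability.*

## 6 Proofs of the main results

Replacing $(G,y,\tau)$ by $(G/\tau,y/\tau,1)$ leaves $\hat x$, $x_\lambda$, $\Theta$, $\kappa$, $m$ and $D$ unchanged. In proving Theorems 5.1 and 5.2 we therefore take $\tau=1$, so that $\lambda^2=m$. We also take $N\ge2$, since both results are immediate for $N=1$.

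We first reduce the problem to the study of a null vector. Let the rows of $U$ be an orthonormal basis of $y^\perp$, and set
$$R=UG,\qquad Y=R+UZ.$$
Almost surely, the $(N-1)\times N$ matrix $Y$ has a one-dimensional kernel. Let $v$ be a uniformly chosen unit vector in this kernel. Then $(G+Z)v=sy$ for a scalar $s$, and so
$$\hat x=v/s,\qquad s=\frac{y^\top Gv}{\|y\|^2}+\frac{\xi_0}{\|y\|},\qquad \xi_0=\frac{y^\top Zv}{\|y\|}. \tag{6.1}$$
Since $y^\top Z$ is independent of $UZ$, the variable $\xi_0$ is standard normal and independent of $v$.

After a rotation of coordinates, $R^\top R=\operatorname{diag}(r_1,\dots,r_N)$ with $r_N=0$. Define
$$W_t=(R^\top R+tI)^{-1},\qquad F(t)=e^{-t}\det(R^\top R+tI),\qquad \nu(dw)=e^{-\|Rw\|^2/2}\,dw,$$
where $dw$ is surface measure on the unit sphere. For $\beta\in\{1/2,1\}$, let
$$k_\beta(w)=\int_0^\infty F(t)^\beta\,w^\top W_tw\,dt\Big/\int_0^\infty F(t)^\beta\,dt.$$

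Finally, let $\xi\in\mathbb R^N$ be standard normal. As $r_N=0$, the function $t\mapsto\xi^\top W_t\xi$ almost surely decreases from $\infty$ to $0$. We may therefore define $\bar t>0$ and a unit vector $\bar v$ by
$$\xi^\top W_{\bar t}\,\xi=1,\qquad \bar v=W_{\bar t}^{1/2}\xi.$$
The following three lemmas compare $v$ with $\bar v$.

**Lemma 6.1.** *(a) The law of $v$ is proportional to $h(w)\,\nu(dw)$, where*
$$h(w)=\int|\langle w,w'\rangle|\,k_1(w')\,\nu(dw').$$
*(b) The law of $(\bar t,\bar v)$ is proportional to $F(t)^{1/2}\,w^\top W_tw\;dt\,\nu(dw)$. In particular, the law of $\bar v$ is proportional to $k_{1/2}\,\nu$.*

*Proof.* Let $\operatorname{vol}Y=\det(YY^\top)^{1/2}$. Let $d(Y,w)$ be the modulus of the determinant of $Y$ with the row $w^\top$ appended. For unit $w$,
$$d(Y,w)=|\langle w,v\rangle|\operatorname{vol}Y=\operatorname{vol}\big(Y(I-ww^\top)\big).$$

The linear Blaschke–Petkantschin formula [18, §7.2], a case of the coarea formula, decomposes Lebesgue measure on $(N-1)\times N$ matrices as a constant times $\operatorname{vol}Y\,d_wY\,dw$. Here $d_wY$ is Lebesgue measure on $\{Y:Yw=0\}$. On that subspace,
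$$\|Y-R\|_F^2=\|Rw\|^2+\|Y-R(I-ww^\top)\|_F^2.$$
Hence, for every measurable $\psi\ge0$,
$$\mathbb E\,\psi(Y,v)=c_N\int\mathbb E\big[\psi\big(Y(I-ww^\top),w\big)\,d(Y,w)\big]\,\nu(dw). \tag{6.2}$$
It follows that $v$ has law $c_N\,\mathbb E\,d(Y,w)\,\nu(dw)$. A second application of (6.2), with $\psi(Y,v)=|\langle w,v\rangle|\operatorname{vol}Y$ for fixed $w$, gives
$$\mathbb E\,d(Y,w)=c_N\int|\langle w,w'\rangle|\;\mathbb E\,d(Y,w')^2\;\nu(dw').$$

To compute the second moment, expand the determinant in minors of $UZ$. Distinct minors are orthogonal, and a minor of order $j$ has second moment $j!=\int_0^\infty e^{-t}t^j\,dt$. Up to sign, their coefficients are the minors of order $N-j$ of $\binom{R}{w^\top}$ that involve the last row. By the Cauchy–Binet formula, the squares of these minors sum to the coefficient of $t^j$ in
$$\det(R^\top R+ww^\top+tI)-\det(R^\top R+tI)=\det(R^\top R+tI)\,w^\top W_tw.$$
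Consequently
$$\mathbb E\,d(Y,w)^2=\int_0^\infty F(t)\,w^\top W_tw\,dt, \tag{6.3}$$
which proves (a).

For (b), the map $(t,w)\mapsto\xi=W_t^{-1/2}w$ is a bijection onto a set of full measure, and
$$d\xi=W_t^{-1/2}\big(dw+\tfrac12W_tw\,dt\big).$$
Its Jacobian is therefore $\frac12\det(W_t)^{-1/2}\,w^\top W_tw$. Since $\|\xi\|^2=\|Rw\|^2+t$, the claim follows. ∎

In the next two lemmas we assume that $D$ exceeds a sufficiently large absolute constant. We write
$$\delta=D^{-1/2},\qquad W=W_m,\qquad \bar u=\bar t/m,\qquad J=\{1/2\le\bar u\le2\}.$$
All implied constants are absolute.

Set $\vartheta_i=m/(r_i+m)$. The matrix $G^\top G-R^\top R$ is positive semidefinite of rank at most one, so eigenvalue interlacing gives
$$\alpha:=\sum_i\vartheta_i-m\in[0,1],\qquad D':=\sum_i\vartheta_i^2\ge D.$$
We shall repeatedly use the fact that each diagonal entry of $W_{mu}W^{-1}$ lies between $1$ and $1/u$.

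**Lemma 6.2.** *The following hold.*

*(a) $k_\beta(w)=(1+O(\delta))\,w^\top Ww$, uniformly in $w$, for $\beta\in\{1/2,1\}$.*

*(b) $\mathbb P(J^c\mid\bar v)\le C\delta^2$ almost surely, and $\mathbb E[(\bar u-1)^2;J]\le C\delta^2$.*

*(c) For every linear map $L$ into a Hilbert space,*
$$\mathbb E\big[\|L(\bar v-W^{1/2}\xi)\|;J\big]\le C\delta\,\|LW^{1/2}\|_F.$$

*Proof.* Let $\pi$ be the probability density on $(0,\infty)$ proportional to $F(mu)^\beta$. Direct differentiation gives
$$\frac{\pi'(u)}{\beta\,\pi(u)}=\alpha-(u-1)K(u),\qquad K(u)=\sum_i\frac{\vartheta_i^2}{1+\vartheta_i(u-1)}.$$
We have $K(u)\ge D/\max\{1,u\}$. Since $\vartheta_N=1$, we also have $K(u)\ge1/u$.

Put $V=\mathbb E_\pi[(u-1)^2/\max\{1,u\}]$. The function $(u-1)\pi(u)$ vanishes at $0$ and at $\infty$, so integration by parts yields
$$\beta DV\le\beta\,\mathbb E_\pi[(u-1)^2K(u)]=1+\beta\alpha\,\mathbb E_\pi(u-1)\le1+\beta(1+2V).$$
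Thus $V\le3/(D-2)$. In particular,
$$\mathbb E_\pi\big[(u-1)^2;\tfrac12\le u\le2\big]+\mathbb P_\pi(u>2)\le C\delta^2. \tag{6.4}$$

The density $\pi$ increases on $(0,1)$, so $\pi(\frac12)\le4\,\mathbb P_\pi(\frac12\le u\le\frac34)\le64V$. On $(0,\frac12]$ we have $\pi'/\pi\ge1/(4u)$, and hence $\pi(u)\le\pi(\frac12)(2u)^{1/4}$. Therefore
$$\mathbb E_\pi\big[1/u;\,u<\tfrac12\big]\le C\delta^2. \tag{6.5}$$
Together, (6.4) and (6.5) give $\mathbb E_\pi|1/u-1|\le C\delta$. This proves (a).

Now take $\beta=1/2$. By (a) and Lemma 6.1(b), the conditional density of $\bar u$ given $\bar v$ is at most $2\max\{1,1/u\}\,\pi(u)$. Part (b) then follows from (6.4) and (6.5).

For (c), write $\bar v_i-W_{ii}^{1/2}\xi_i=\Delta_iW_{ii}^{1/2}\xi_i$. On $J$ we have $|\Delta_i|\le|\bar u^{-1/2}-1|\le|\bar u-1|$. Both $\bar u$ and the $\Delta_i$ depend only on the moduli $|\xi_j|$. Averaging first over the independent signs of the $\xi_j$, we bound the expectation in (c) by
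$$\mathbb E\Big[|\bar u-1|\Big(\sum_i\|Le_i\|^2W_{ii}\,\xi_i^2\Big)^{1/2};J\Big],$$
where the $e_i$ are the coordinate vectors. The Cauchy–Schwarz inequality and (b) complete the proof. ∎

**Lemma 6.3.** *The laws of $v$ and $\bar v$ are at total variation distance at most $C\delta$.*

*Proof.* By Lemma 6.2(a), $k_1=(1+O(\delta))k_{1/2}$. Hence $h(w)$ is a constant multiple of $(1+O(\delta))\,\mathbb E|\langle w,\bar v\rangle|$. By the conditional bound in Lemma 6.2(b), restricting this expectation to $J$ changes it by a factor $1+O(\delta^2)$. Lemma 6.2(c), together with the Cauchy–Schwarz inequality on $J^c$, gives
$$\mathbb E\big[|\langle w,\bar v\rangle|;J\big]=\big(\sqrt{2/\pi}+O(\delta)\big)(w^\top Ww)^{1/2}.$$
Dividing $h$ by $k_{1/2}$, we find that the density of the law of $v$ with respect to that of $\bar v$ is
$$c\,(1+O(\delta))\,\Lambda(w)^{-1/2},\qquad \Lambda(w)=\frac{w^\top Ww}{\operatorname{tr}W^2}, \tag{6.6}$$
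where $c$ does not depend on $w$.

Let $\Lambda_0=\Lambda(W^{1/2}\xi)=\sum_i\vartheta_i^2\xi_i^2/D'$. Then $\mathbb E(\Lambda_0-1)^2\le2\delta^2$. The inequality $1+x\vartheta^2\ge(1+x)^{\vartheta^2}$, valid for $x\ge0$ and $0\le\vartheta\le1$, gives
$$\mathbb E\Lambda_0^{-1}=\int_0^\infty\prod_i\Big(1+\frac{2x\vartheta_i^2}{D'}\Big)^{-1/2}dx\le\int_0^\infty\Big(1+\frac{2x}{D'}\Big)^{-D'/2}dx\le2.$$
The ratio $\Lambda(\bar v)/\Lambda_0$ lies between $1$ and $1/\bar u$, so
$$|\Lambda(\bar v)^{-1/2}-1|\le\big(|\bar u-1|+|\Lambda_0-1|\big)\Lambda_0^{-1/2}.$$
By the Cauchy–Schwarz inequality, the expectation of the left side over $J$ is $O(\delta)$. Since $\mathbb P(J\mid\bar v)\ge1/2$, its full expectation is also $O(\delta)$. Integrating (6.6) now gives $c=1+O(\delta)$. The density (6.6) is therefore within $O(\delta)$ of $1$ in $L^1$. ∎

**Proof of Theorem 5.1.** Put $r=(4\delta/\eta)^{1/4}$. By enlarging $C$ we may assume that $r\le1$ and that $D$ is large. By Lemma 6.3, we can couple $v$ with $\xi$ so that $\mathbb P(v\ne\bar v)\le C\delta$. Take $\xi_0$ independent of both.

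For $w\in\mathbb R^N$ define
$$s(w)=\frac{y^\top Gw}{\|y\|^2}+\frac{\xi_0}{\|y\|},\qquad \Gamma(w)=\sqrt m\,\kappa\,s(w),\qquad b(w)=\sqrt m\,\big(w-s(w)x_\lambda\big).$$
By (6.1), we may realize $\hat x$ as $x_\lambda+\kappa\,b(v)/\Gamma(v)$.

Let $v^\circ=W^{1/2}\xi$. The pair $(v^\circ,s(v^\circ))$ is Gaussian, with density proportional to $e^{-H(w,s)/2}$, where
$$\begin{aligned}
H(w,s)&=\|Rw\|^2+m\|w\|^2+\big(s\|y\|-y^\top Gw/\|y\|\big)^2\\
&=\|Gw-sy\|^2+m\|w\|^2\\
&=(w-sx_\lambda)^\top(G^\top G+mI)(w-sx_\lambda)+m\kappa^2s^2.
\end{aligned}$$
Hence $\gamma=\Gamma(v^\circ)$ and $g=\Theta^{-1/2}b(v^\circ)$ are independent and standard normal. We define $X$ using these variables. The construction does not involve $Q$ or $\eta$.

Write $q=\|Q\Theta^{1/2}\|_F$. Each of $\Gamma(w)$ and $Qb(w)$ is a linear function $Lw$ plus a multiple of $\xi_0$. Since $\xi_0$ is centred and independent of $v^\circ$, the quantity $\|LW^{1/2}\|_F^2=\mathbb E\|Lv^\circ\|^2$ is at most $\mathbb E\gamma^2=1$ in the first case. In the second it is at most $\mathbb E\|Qb(v^\circ)\|^2=q^2$.

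Now apply Lemma 6.2 and Markov's inequality. Outside an event of probability at most $Cr$, we have $v=\bar v$ and
$$|\gamma|\ge r,\qquad \|Qb(v^\circ)\|\le \frac qr,\qquad |\Gamma(v)-\gamma|\le\frac\delta r,\qquad \|Q(b(v)-b(v^\circ))\|\le\frac{\delta q}r.$$
As $\delta\le r^4/4$, these inequalities imply $|\Gamma(v)|\ge r/2$. Consequently
$$\frac{\|Q(\hat x-X)\|}{\kappa}\le\frac{2\delta q}{r^2}+\frac{2\delta q}{r^4}\le\eta q.$$
This proves (5.1). ∎

**Proof of Theorem 5.2.** Repeat the reduction (6.1) and the proof of Lemma 6.1 over $\mathbb C$, with conjugate transposes and with $\nu(dw)=e^{-\|Rw\|^2}dw$. The real Jacobian of a complex linear map is the squared modulus of its determinant. This causes two changes.

First, $d(Y,w)$ is replaced by $d(Y,w)^2$ in (6.2). Identity (6.3) is unchanged, so the law of $v$ is proportional to $k_1\nu$. Second, $F^{1/2}$ is replaced by $F$ in Lemma 6.1(b), so the law of $\bar v$ is also proportional to $k_1\nu$. The two laws coincide, and (6.1) gives the result. ∎

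**Proof of Theorem 5.3.** If $\zeta\ge0$ is independent of $\gamma$, then
$$\mathbb P(\zeta/|\gamma|>x)\le\mathbb E\zeta/x,\qquad x>0. \tag{6.7}$$

For (5.2) we may assume that $\eta\sqrt D\ge3$. Then $\|x_\lambda\|/(\kappa\sqrt m)\le\eta/3$. The variable $\|\Theta^{1/2}g\|^2$ has mean $m$ and variance $2D$, so
$$\mathbb E\left|\frac{\|\Theta^{1/2}g\|}{\sqrt m}-1\right|\le\frac{\sqrt{2D}}m\le\sqrt{\frac2D}.$$
Apply (6.7) with $x=\eta/3$, and Theorem 5.1 with $Q=I$ and $\eta/3$ in place of $\eta$. This gives (5.2).

For (5.3) we may assume that $\eta\le1/4$. Take $Q=\mathcal T_N$, so that $q^2=\operatorname{tr}(G_N\Theta)=\lambda p$. Write
$$f-\mathcal T_NX=f_0-f_1,\qquad f_0=f-\mathcal T_Nx_\lambda,\qquad f_1=\kappa\,\mathcal T_N\Theta^{1/2}g/\gamma.$$
By (6.7), $\|f_1\|\le\rho/(2\eta)$ with probability at least $1-2\eta$.

We next prove two lower bounds. For weights $c_i\ge0$ with sum one and for $x>0$,
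$$\mathbb P\Big(\sum_ic_ig_i^2\le x^2\Big)\le\sqrt e\,\prod_i(1+c_i/x^2)^{-1/2}\le\sqrt e\,x.$$
Anderson's inequality [4] implies that the centred Gaussian measure of a ball is largest when the ball is centred at the origin. Conditioning on $\gamma$, we obtain
$$\mathbb P\big(\|f_0-f_1\|<2\eta\kappa q\big)\le\mathbb P\big(\|f_1\|<2\eta\kappa q\big)\le C\eta.$$

If $f_0\ne0$, the component of $f_1$ along $f_0$ is either zero or a centred Cauchy variable. The density of such a variable at $x$ is at most $1/(2\pi|x|)$, whatever its scale. Hence $\mathbb P(\|f_0-f_1\|<2\eta e_\lambda)\le C\eta$.

Thus, with probability at least $1-C\eta$,
$$2\eta\rho\le\|f-\mathcal T_NX\|\le\rho+\rho/(2\eta).$$
Outside the exceptional event of Theorem 5.1 we have $\|\mathcal T_N(\hat x-X)\|\le\eta\rho$, and (5.3) follows. The bound on $\rho$ is a consequence of (2.2) and $\lambda\le\epsilon$. ∎

**Proof of Theorem 5.4.** By (2.2), (5.4) and the frame condition, $\kappa$ is bounded above and away from zero for large $N$. The regularized coefficients are bounded, by $\|x_\lambda\|\le\kappa$ in the Tikhonov case and by (1.2) and (5.4) for TSVD. Since $m\ge D\to\infty$, part 1 follows from (5.2).

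We claim that $e_\lambda=o(\sqrt{\lambda p})$. As $\mathrm H$ is infinite-dimensional and $\mathcal S\ge A$, we have $\operatorname{tr}G_N=\operatorname{tr}\mathcal S_N\to\infty$. The inequality
$$\lambda p=\sum_i\sigma_i\theta_i\ge\frac{\lambda^2\operatorname{tr}G_N}{B^2+\lambda^2}$$
then shows that $\lambda^2=o(\lambda p)$.

Let $\Pi_N$ be the spectral projection of $G_N$ for $[0,A/2]$. Splitting the spectrum at $A/2$ gives
$$\|\mathcal T_N\Theta z_N\|^2\le\lambda p\,\|\Pi_Nz_N\|^2+\frac{2\lambda^2}{A}\|z_N\|^2.$$
Choose a continuous $\psi\ge0$ on $[0,B]$ that equals $\sigma$ on $[0,A/2]$ and vanishes on $[A,B]$. Strong convergence of $\mathcal S_N$ implies
$$\|\Pi_Na_N\|^2\le\big\langle\psi(\mathcal S_N)\mathcal S^{-1}f,\mathcal S^{-1}f\big\rangle\to0.$$
Since $\|z_N-a_N\|\to0$, we also have $\Pi_Nz_N\to0$. The claim now follows from (2.1) and (5.4).

Consequently $\rho=\kappa\sqrt{\lambda p}$ for large $N$. Then (5.3) gives part 2, and also part 3 for $x_\lambda$. For TSVD with threshold $\epsilon'$, the residual is $\mathbf 1_{[0,\epsilon']}(\mathcal S_N)f$, and
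$$\mathbf 1_{[0,\epsilon']}\le\big(1+(\epsilon'/\lambda)^2\big)\,\theta.$$
Its error is therefore $O(e_\lambda)$, which completes part 3. ∎

**Proof of Proposition 4.1.** Let $\Omega=(-\frac12,\frac12)$ and $\Omega'=\{\frac12<|t|<1\}$. The numbers $\mu_i=\sigma_i/(1-\sigma_i)$ are the max–min values of the quotient $\|P\|_{L^2(\Omega)}^2/\|P\|_{L^2(\Omega')}^2$ over polynomials of degree less than $N$. We first show that
$$\mu_{j+2n}\le\mu_j/4,\qquad n=\lceil\log_2(4N^2)\rceil,\quad j+2n\le N. \tag{6.8}$$
The argument adapts the use of rational functions by Beckermann and Townsend [5], with a product of Newman type [13].

Put $\omega(t)=t^2-\frac14$ and
$$\varphi(t)=\prod_{l=0}^{n-1}\frac{2^{-l}-\omega(t)}{2^{-l}+\omega(t)}.$$
Then $|\varphi|\ge1$ on $\Omega$, away from its poles. On $\Omega''=\{\frac12+\frac1{4N^2}\le|t|<1\}$ we have $2^{-n}\le\omega\le1$. There every factor has modulus at most one, and some factor has modulus at most $1/3$.

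On an interval of length $1/2$, expansion in Legendre polynomials gives $\sup|P|^2\le2N^2\int|P|^2$ for $\deg P<N$. Hence every such polynomial satisfies
$$\|P\|^2_{L^2(\Omega')}\le2\|P\|^2_{L^2(\Omega'')}.$$

Take a space of dimension $j+2n$ on which the quotient is at least $\mu_{j+2n}$. Its elements divisible by the denominator of $\varphi$ form a subspace of dimension at least $j$. On this subspace, $P\mapsto\varphi P$ is injective and preserves degrees, and
$$\|\varphi P\|^2_{L^2(\Omega)}\ge\|P\|^2_{L^2(\Omega)},\qquad \|\varphi P\|^2_{L^2(\Omega')}\le\tfrac29\|P\|^2_{L^2(\Omega')}.$$
The max–min principle now gives (6.8).

By (6.8), each interval $[x,4x)$ contains at most $2n=O(\log N)$ of the $\mu_i$. A singular value $\sigma_i\le\frac12$ contributes at most $2\min\{\mu_i/\lambda,\lambda/\mu_i\}$ to $p$, and any other contributes at most $2\lambda$. Summing a geometric series gives $p\le C\log N+2\epsilon N$.

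It also follows that all but $O(\log^2N)$ of the singular values lie within $\epsilon/N$ of $0$ or $1$, where the constant depends on $k$. The classical interior asymptotics of the Legendre polynomials [19, Thm. 8.21.2] give
$$\lim_{j\to\infty}\|\phi_j\|^2=\frac1\pi\int_\Omega\frac{dt}{\sqrt{1-t^2}}=\frac13.$$
Thus $\operatorname{tr}G_N\sim N/3$, and the cluster at $0$ contains $2N/3+o(N)$ singular values.

For fixed $c>0$, the left side of (1.3) at $\lambda=c\epsilon$ therefore tends to $2/(3c^2)$. By monotonicity, $\lambda$ exists for large $N$ and $\lambda\sim\sqrt{2/3}\,\epsilon$. Hence $m\sim2N/3$. Finally, $\theta_i\to1$ uniformly on the cluster at $0$, and $D\le m$, so $D\sim2N/3$. ∎

**Proof of Corollary 5.5.** The frame coefficients $a$ are the Legendre coefficients of the extension of $f$ by zero, so $\|a\|=\|f\|$. For each $j$, choose a smooth extension of $f$ to $[-1,1]$ whose norm on $\Omega'$ is at most $1/j$. Its Legendre coefficients are within $1/j$ of $a$, and its Legendre series converges faster than any power of $N^{-1}$.

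Letting $j$ increase sufficiently slowly with $N$, we obtain $z_N\to a$ with $\|f-\mathcal T_Nz_N\|\le N^{-k}\le\epsilon$ for large $N$. This verifies (5.4), and Proposition 4.1 supplies the other hypotheses of Theorem 5.4.

Since $B=1$ and $\lambda\to0$, the two bounds on $\kappa$ in (2.2) give $\kappa\to\|f\|$. The conclusions follow from Theorem 5.4 and Proposition 4.1. ∎

## References

[1] B. Adcock and D. Huybrechs. Frames and numerical approximation. *SIAM Rev.*, 61(3):443–473, 2019.

[2] B. Adcock and M. Seifi. Frame approximation with bounded coefficients. arXiv:2001.00983, 2020.

[3] M. Aizenman and S. Warzel. On the ubiquity of the Cauchy distribution in spectral problems. *Probab. Theory Related Fields*, 163:61–87, 2015.

[4] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176, 1955.

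[5] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38(4):1227–1248, 2017.

[6] C. M. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Comput.*, 7(1):108–116, 1995.

[7] S. Dubova, K. Yang, H.-T. Yau and J. Yin. Gaussian statistics for left and right eigenvectors of complex non-Hermitian matrices. arXiv:2403.19644, 2024.

[8] J. Feinberg. On the universality of the probability distribution of the product $B^{-1}X$ of random matrices. arXiv:math/0204312, 2002.

[9] Y. V. Fyodorov. Kac–Rice inspired approach to non-Hermitian random matrices. arXiv:2506.21058, 2025.

[10] A. Herremans and D. Huybrechs. Function approximation in numerically rank-deficient bases. arXiv:2501.07470, 2025.

[11] L. Ma, T. Yu and P. Drineas. Stochastic rounding increases small singular values. arXiv:2606.00312, 2026.

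[12] A. Maltsev and M. Osman. Bulk universality for complex non-Hermitian matrices with independent and identically distributed entries. arXiv:2310.11429, 2023.

[13] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 11:11–14, 1964.

[14] P. C. B. Phillips. The exact distribution of instrumental variable estimators in an equation containing $n+1$ endogenous variables. *Econometrica*, 48(4):861–878, 1980.

[15] P. C. B. Phillips. Partially identified econometric models. *Econometric Theory*, 5(2):181–240, 1989.

[16] S. M. Rump. Inversion of extremely ill-conditioned matrices in floating-point. *Japan J. Indust. Appl. Math.*, 26:249–277, 2009.

[17] A. Sankar, D. A. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 28(2):446–476, 2006.

[18] R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

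[19] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

[20] P.-Y. Wu. Numerical stability of extended-domain spectral collocation: floating-point regularization and an equilibrium law for the frame constants. arXiv:2610.13222, 2026.
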